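# MINIMAX RATES FOR NONPARAMETRIC INSTRUMENTAL VARIABLES QUANTILE REGRESSION WITH EXOGENOUS COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Horowitz and Lee (2006) give a rate of convergence for nonparametric instrumental variables quantile regression with exogenous covariates, and present it as minimax optimal. We find the minimax rate, which is different. We use their smoothness, spectral and curvature conditions, with the smoothness bound applied also to the distribution function and with a fixed margin in the curvature condition. Whenever their restrictions on the exponents can be satisfied at all, their rate can be improved by a power of the sample size. The gain is larger if the regression function is as smooth in the covariates as the density is. Without those restrictions, their rate can be unattainable. Our estimator attains the minimax rate uniformly over covariate values, with no logarithmic factor. The matching lower bound holds at each single value. It requires the constants defining the model to be large enough, and the eigenvalue exponent to be strictly above a bound that smoothness imposes.

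JEL Codes: C13, C14, C26

Key words: Instrumental variable, exogenous covariate, minimax lower bound, nonlinear inverse problem, unknown operator

## 1. Introduction

This paper asks how accurately the function $g$ can be estimated in the model

(1.1) $\quad Y=g(X,Z)+U,$

(1.2) $\quad P(U\le 0\mid W,Z)=q.$

Here $X\in[0,1]^\ell$ may be endogenous, $W\in[0,1]^\ell$ is an instrument, $Z\in[0,1]^m$ is exogenous, $m\ge1$, and $q\in(0,1)$ is known. We observe $n$ independent copies of $(Y,X,W,Z)$. Write $g_z=g(\cdot,z)$ and let $\|\cdot\|$ be the norm of $L_2[0,1]^\ell$. The loss at $z$ is $\|\hat g_z-g_z\|^2$.

For each $z$, the function $g_z$ solves a nonlinear integral equation. Horowitz and Lee (2006), hereafter HL, assume that the density of the data has $r$ bounded derivatives and that the curvature of this equation is limited. They also assume that the eigenvalues of the linearized equation are at least of order $j^{-\alpha}$, and that the coefficients of $g_z$ in the eigenbasis are at most of order $j^{-\beta}$. Their Theorem 5 gives the rate $n^{-\gamma_{HL}}$, where

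(1.3) $\quad\displaystyle \gamma_{HL}=\frac{2r}{2r+m}\cdot\frac{2\beta-1}{2\beta+\alpha}.$

The theorem is presented as the extension of both their upper bound and their minimax lower bound. All our statements about HL refer to the May 2006 working paper.

We determine the minimax rate. Let $\nu=(2\beta-1)/\alpha$, and suppose that $\nu>1$, $r\ge1$ and $\alpha>1+2r/\ell$. No distribution satisfies the assumptions if $\alpha<1+2r/\ell$. We allow the extra information that $z\mapsto g_z$ has $s\le r$ derivatives, where $s=0$ is HL's case. Under the conditions of Section 3, the minimax rate is $n^{-\gamma}$ with

(1.4) $\quad\displaystyle \frac1\gamma=1+\max\left\{\frac1\nu\Big(1+\frac{\ell}{2r+\ell}\Big)+\frac m{2\bar s},\ \ \frac{\ell+m+1}{2r}\right\},\qquad \bar s=\max\Big\{s,\frac{r\nu}{\nu+1}\Big\}.$

There are four consequences.

- Under HL's restrictions on the exponents, either the model is empty or $\gamma>\gamma_{HL}$. If $s=r$, then $\gamma/\gamma_{HL}$ has a limit above $3/2$ as $m\to\infty$.
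- The rate depends on $\alpha$ and $\beta$ only through $\nu$. A lower bound on eigenvalues permits long runs of nearly equal ones, and the data cannot reveal their order.
- However large $\beta$ is, no method improves on $n^{-2r/(2r+\ell+m+1)}$. This limits what can be gained from the non-Tikhonov methods that HL ask about.
- The supremum of the loss over $z$ converges as fast as the loss at one point. In ordinary nonparametric regression, uniformity costs a logarithmic factor (Stone 1982).

Hall and Horowitz (2005) obtained the exponent (1.3) for mean regression under further conditions on the operator. We make no claim about their model. Chen and Reiss (2011) give minimax bounds for mean regression under a link condition between the operator and a known smoothness scale. Shen et al. (2025) treat mean regression with covariates and report a gap between their upper and lower bounds. For the quantile model, Chen and Pouzo (2012), Gagliardini and Scaillet (2012), Dunker et al. (2014), Dunker (2015) and Feng et al. (2026) give rates for particular estimators under other conditions. We know of no published matching bounds for (1.1)-(1.2) with covariates and unknown eigenfunctions.

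Several of our tools are borrowed. The estimator is a regularized Gauss–Newton method (Bakushinskii 1992), an approach applied to instrumental variables by Dunker et al. (2014). Its starting value is analyzed with the inequality of Engl, Kunisch and Neubauer (1989), which also underlies HL's proof. Lemma 6.3 is in the spirit of Wedin's (1972) perturbation bounds. Rates governed by a source exponent and an upper bound on eigenvalues are familiar in statistical learning (Blanchard and Mücke 2018). Hoffmann and Reiss (2008) show in a linear problem that error in the operator can determine the rate.

Section 2 describes the estimator. Section 3 states the upper and lower bounds, and Section 4 compares them with (1.3). Section 5 concludes. Proofs are in Section 6.

## 2. The Estimator

Let $f$ be the density of $(Y,X,W,Z)$ and let $F(y,x,w,z)=\int_{-\infty}^y f(u,x,w,z)\,du$. Put $G(y,\cdot)=F(y,\cdot)-qF(\infty,\cdot)$. Define

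(2.1) $\quad\displaystyle (\mathcal M_z\varphi)(w)=\int G(\varphi(x),x,w,z)\,dx,\qquad (T_{\varphi z}u)(w)=\int f(\varphi(x),x,w,z)u(x)\,dx.$

Then (1.2) says that $\mathcal M_zg_z=0$, and $T_{\varphi z}$ is the derivative of $\mathcal M_z$ at $\varphi$.

The tuning parameters are a threshold $t$, a constant $\zeta>1$, and bandwidths $\eta$ and $h$ that are integer powers of $1/2$. In any dimension $d$, let $K_h(u,v)$ be the kernel of the orthogonal projection onto functions that are polynomials of degree at most $r$ on each dyadic cube of side $h$. It is bounded by a multiple of $h^{-d}$ and vanishes unless $u$ and $v$ are in the same cube.

Partition $[0,1]^m$ into dyadic cells with a common side between $1/n$ and $2/n$. Let $\mathcal Z$ be the set of their centers, and let $[z]$ be the center of the cell containing $z$. We work with families $\varphi=(\varphi_z)_{z\in\mathcal Z}$ of functions of $x$. The estimator has two versions, which differ in a weight $\Lambda$ and a smoother $\mathcal S$.

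- *Version A* smooths in $z$ before inverting the operator. Here $\Lambda(z,v)=K_h(z,v)$ and $\mathcal S$ is the identity.
- *Version B* smooths afterwards. Here $\Lambda(z,v)=|\mathcal Z|\,1\{[v]=z\}$. On each dyadic cube of side $h$, $\mathcal S\varphi$ is the least-squares fit to $(\varphi_z)$ of a polynomial in $z$ of degree at most $r$.

*Starting value.* Using the first $\lfloor n/2\rfloor$ observations, estimate $G(y,\cdot)$ by the histogram of $(X_i,W_i,Z_i)$ with weights $1\{Y_i\le y\}-q$ and bin width $a_n\asymp n^{-1/(8\ell+4m+4)}$. Substitution in (2.1) gives $\hat{\mathcal M}_z$. For each $z\in\mathcal Z$, choose $\varphi_z$ from a fixed countable dense subset of $L_2$ to minimize

(2.2) $\quad \|\varphi_z\|^2+a_n^{-1/2}\|\hat{\mathcal M}_z\varphi_z\|$

to within $a_n$.

*Updating.* Let $t_k=\zeta^kt$, and let $\bar k$ be the largest $k$ with $t_k\le1/\log n$. Perform steps $k=\bar k,\dots,1,0$ in that order. Step $k$ uses two fresh blocks of $N_k=\lfloor n/(8(k+1)^2)\rfloor$ observations each. All the blocks together contain fewer than $n/2$ observations.

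From the first block compute

$$\hat f(y,x,w,z)=N_k^{-1}\sum_iK_\eta(y,Y_i)K_\eta(x,X_i)K_\eta(w,W_i)K_\eta(z,Z_i).$$

Let $\hat T_z$ be the finite-rank operator with kernel $\hat f(\varphi_z(x),x,w,z)$, and let $(\hat\sigma_{zj},\hat\phi_{zj},\hat\psi_{zj})$ be its singular system. Let $\hat P_z$ project onto the span of the $\hat\phi_{zj}$ with $\hat\sigma_{zj}>t_k$. Define the $L_2$-valued functions

$$\Gamma_z(w)=\sum_{\hat\sigma_{zj}>t_k}\hat\sigma_{zj}^{-1}\hat\psi_{zj}(w)\hat\phi_{zj},\qquad \Gamma_z^\circ(w)=\Gamma_z(w)1\{\|\Gamma_z(w)\|\le t^{-3}\}.$$

From the second block compute

(2.3) $\quad\displaystyle \Phi_z=\hat P_z\varphi_z-N_k^{-1}\sum_i\Lambda(z,Z_i)\,[1\{Y_i\le\varphi_z(X_i)\}-q]\,\Gamma_z^\circ(W_i).$

Replace $\varphi$ by $\mathcal S\Phi$. After step $0$, set $\hat g_z=\varphi_{[z]}$ for all $z\in[0,1]^m$.

## 3. Theoretical Properties

### 3.1 Assumptions

The $C^r$ norm of a function bounds its continuous derivatives up to order $\lfloor r\rfloor$. If $r$ is not an integer, it also bounds the Hölder constants of order $r-\lfloor r\rfloor$ of the highest ones.

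Let $T_z$ be $T_{\varphi z}$ at $\varphi=g_z$, with singular system $(\sigma_{zj},\phi_{zj},\psi_{zj})$ in decreasing order. Put

$$\lambda_{zj}=\sigma_{zj}^2,\qquad b_{zj}=\langle g_z,\phi_{zj}\rangle,\qquad \omega_z=\sum_jb_{zj}\sigma_{zj}^{-1}\psi_{zj}.$$

The following conditions are required for every $z\in[0,1]^m$. They imply that $g_z=T_z^*\omega_z$.

**Assumption 1:** $g_z$ is the only solution in $L_2$ of $\mathcal M_z\varphi=0$. Moreover, $\|g_z\|^2\le M$ and $T_z$ is injective.

**Assumption 2:** $f$ and $F$ have $C^r$ norms at most $M$ on $\mathbb R\times[0,1]^{2\ell+m}$, where $r\ge1$.

**Assumption 3:** $\lambda_{zj}\ge j^{-\alpha}/C_0$ and $|b_{zj}|\le C_0j^{-\beta}$ for all $j$, where $\nu=(2\beta-1)/\alpha>1$.

**Assumption 4:** For constants $L>0$ and $\kappa\in(0,1)$, we have $L\|\omega_z\|\le\kappa$ and, for all $\varphi,\varphi'\in L_2$,

(3.1) $\quad\|\mathcal M_z\varphi'-\mathcal M_z\varphi-T_{\varphi z}(\varphi'-\varphi)\|\le \tfrac12L\|\varphi'-\varphi\|^2.$

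These are HL's Assumptions 1′, 2′, 5′(a) and 6′, without the restriction $\beta-1/2\le\alpha$ and with two conventions. First, we require smoothness of $F$. HL's bias calculations use it, and it follows from smoothness of $f$ when $Y$ is bounded. Second, we state the curvature condition in the form $L\|\omega_z\|<1$ used in their equation (6.3), and we fix a margin. Their proof divides by $1-L\|\omega_z\|$, so it needs a margin to be uniform.

Smoothness of the density forces the eigenvalues to decay.

**Proposition 1:** *If $f$ has $C^r$ norm at most $M$, then $\lambda_{zj}\le Cj^{-1-2r/\ell}$ with $C=C(M,r,\ell)$. In particular, Assumptions 2 and 3 are incompatible if $\alpha<1+2r/\ell$.*

We also consider two optional restrictions, indexed by $\alpha_0\in[1+2r/\ell,\alpha]$ and $s\in[0,r]$.

**Assumption 5:** (a) If $\alpha_0>1+2r/\ell$, then $\lambda_{zj}\le C_0j^{-\alpha_0}$ for all $j$ and $z$. (b) If $s>0$, then the $L_2$-valued map $z\mapsto g_z$ has $C^s$ norm at most $M$.

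Let $\mathcal H(s,\alpha_0)$ be the set of distributions satisfying Assumptions 1-5 with given constants. Assumption 5 is void for $\mathcal H=\mathcal H(0,1+2r/\ell)$, which is HL's model. The choice $\alpha_0=\alpha$ gives eigenvalues of exact order $j^{-\alpha}$.

### 3.2 Rate of Convergence

With $\bar s$ as in (1.4), define $\gamma=\min(\gamma_1,\gamma_2)$, where

(3.2) $\quad\displaystyle \frac1{\gamma_1}=1+\frac{1+1/\alpha_0}{\nu}+\frac m{2\bar s},\qquad \frac1{\gamma_2}=1+\frac{\ell+m+1}{2r}.$

This is (1.4) when $\alpha_0=1+2r/\ell$. Let $\rho=n^{-\gamma/2}$ and $\kappa_1=(1+\kappa)/2$.

**Assumption 6:** $t=\rho^{1/\nu}$, $\eta\asymp\rho^{1/r}$, $h\asymp\rho^{1/\bar s}$, and $\kappa_1\zeta^\nu<1$. Version A is used if $s\le r\nu/(\nu+1)$, and Version B otherwise.

**Theorem 1:** *Let Assumption 6 hold. There is a $C<\infty$ such that*

$$\lim_{n\to\infty}\ \sup_{H\in\mathcal H(s,\alpha_0)}P_H\Big[\sup_{z\in[0,1]^m}\|\hat g_z-g_z\|^2>Cn^{-\gamma}\Big]=0.$$

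No estimator has a faster rate, even at a single value of $z$.

**Theorem 2:** *Let $\alpha>1+2r/\ell$, and let $M$ and $C_0$ be large enough given the other constants. There is a $c>0$ such that, for every $z_0\in[0,1]^m$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde g}\ \sup_{H\in\mathcal H(s,\alpha_0)}P_H\big[\|\tilde g-g_{z_0}\|^2\ge cn^{-\gamma}\big]\ge\tfrac12,$$

*where the infimum is over all estimators.*

To interpret $\gamma_1$, consider singular values of size $t$. There can be $t^{-2/\alpha_0}$ of them, and $g_z$ can have a component of norm $t^\nu$ in any direction in their span. This component changes the density by $t^{\nu+1}$. It can be confined to a window of width $h$ in $z$ if $t^{\nu+1}\le h^r$ and $t^\nu\le h^s$. It cannot be estimated if $nh^mt^{2\nu+2}$ is small relative to $t^{-2/\alpha_0}$.

The exponent $\gamma_2$ arises even when $g_z$ is a multiple of the first eigenfunction. That eigenfunction is unknown and depends on the density near the surface $y=g(x,z)$. Learning it is a smoothing problem in $\ell+m+1$ variables.

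## 4. Comparison with the Rate of Horowitz and Lee

HL's Assumption 5′ implies $\nu>1$. It also implies $r>1$, because the quadratic that defines their $r^*$ is negative at $1$. In addition, it requires

(4.1) $\quad 2r+m\ge\ell(2\beta+\alpha-1).$

**Corollary 1:** *If (4.1) holds and $\mathcal H$ is not empty, then $m\ge2\ell\beta$ and the exponent for $\mathcal H$ satisfies $\gamma=\gamma_1>\gamma_{HL}$.*

The first conclusion uses neither of our conventions, and its proof also covers $m=0$. Thus HL's conditions for a rate of convergence can hold only when there are more than twice as many exogenous as endogenous variables. Our results do not need (4.1), and they show exactly when HL's rate can be reached.

**Corollary 2:** *Under the conditions of Theorem 2, the rate $n^{-\gamma_{HL}}$ is attainable uniformly over $\mathcal H$ if and only if*

$$(2r+\ell)(2r+m)\ge2r\alpha\ell\quad\text{and}\quad(\alpha+1)(2r+m)\ge(2\beta-1)(\ell+1).$$

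For example, let $\ell=1$, $\alpha=8$ and $\beta=5$. With $r=3$ and $m=11$, all of HL's restrictions on the exponents hold, including their optimality condition (4.6). To three decimals, $\gamma_{HL}=0.176$. The minimax exponent is $0.183$ if $s=0$ and $0.260$ if $s=r$. With $r=2$ and $m=1$, the first inequality of Corollary 2 fails and HL's rate is unattainable over $\mathcal H$.

If $s=r$, then $\gamma/\gamma_{HL}\to(2\beta+\alpha)/(2\beta-1)$ as $m\to\infty$. This limit exceeds $3/2$ under HL's restriction $\beta-1/2\le\alpha$.

## 5. Conclusions

We have found the minimax rate for the quantile model with exogenous covariates under Assumptions 1-5. Ill-posedness and the dimension of $Z$ do not combine through the product (1.3). When $g$ is as smooth in $z$ as the density, their costs add in $1/\gamma_1$.

The lower bound does not cover the boundary $\alpha=1+2r/\ell$. Neither bound covers $\nu\le1$, $r<1$ or $s>r$. The estimator's tuning depends on the constants of the model, and we have not studied its finite-sample performance.

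## 6. Mathematical Appendix: Proofs of Theorems

The constant $C$ may change from line to line. It does not depend on $n$, $k$, $z$ or the distribution. Statements involving $n$ hold for all large $n$. Operator and Hilbert–Schmidt norms are written $\|\cdot\|$ and $\|\cdot\|_{HS}$.

### 6.1 Proof of Proposition 1

For large $j$, let $\Pi$ project onto a space of piecewise polynomials in $w$ with degree at most $r$, dimension at most $j$, and mesh of order $j^{-1/\ell}$. For each $x$, the kernel of $T_z$ has $C^r$ norm at most $M$ in $w$. Since $\Pi T_z$ has rank at most $j$,

$$j\lambda_{z,2j}\le\sum_{i>j}\lambda_{zi}\le\|(I-\Pi)T_z\|_{HS}^2\le Cj^{-2r/\ell}.$$

For small $j$, use $\lambda_{zj}\le M^2$. Q.E.D.

### 6.2 Proof of Theorem 1

By Proposition 1 and Assumption 5(a), $\lambda_{zj}\le Cj^{-\alpha_0}$. By (3.2) and Assumption 6,

(6.1) $\quad n^{-1}\eta^{-(\ell+m+1)}\le C\rho^2,\qquad n^{-1}h^{-m}t^{-2-2/\alpha_0}\le C\rho^2.$

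Also $k+1\le C\log n$ and $1/N_k\le C(k+1)^2/n$ at every step.

We use two concentration inequalities for the mean $\bar\xi$ of $N$ independent copies of $\xi$. Let $x\ge1$.

(I) Suppose $\xi$ takes values in a separable Hilbert space, $\|\xi\|\le B$, $E\|\xi\|^2\le V$, and $E\langle\xi,u\rangle^2\le v$ for all unit vectors $u$. Then with probability at least $1-e^{-x}$,

$$\|\bar\xi-E\xi\|\le C\big(\sqrt{V/N}+\sqrt{vx/N}+Bx/N\big).$$

This is Talagrand's inequality (Bousquet 2002) applied to the unit ball.

(II) Suppose $\xi$ is an operator, $\|\xi\|_{HS}\le B$, and $\|E\xi\xi^*\|$ and $\|E\xi^*\xi\|$ are at most $v$. Then with probability at least $1-C(1+B^2/v)e^{-x}$,

$$\|\bar\xi-E\xi\|\le C\big(\sqrt{vx/N}+Bx/N\big).$$

See Minsker (2017) and Tropp (2015, Theorem 7.3.1). The bound is free of dimension, so it passes from matrices to operators by finite-rank compression.

We take $x=\log^2n$. "With high probability" means with probability at least $1-n^Ce^{-\log^2n}$, conditional on the data used earlier. This property is preserved under intersection over $z\in\mathcal Z$.

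**Lemma 6.1:** *For all $\varphi\in L_2$ and all $z,z'$:*

(a) $\|T_{\varphi z}-T_z\|\le L\|\varphi-g_z\|$;

(b) $(1-\kappa)\|\varphi-g_z\|^2\le\|\varphi\|^2-\|g_z\|^2+2(\kappa/L)\|\mathcal M_z\varphi\|$;

(c) $\|g_z-g_{z'}\|^2\le C|z-z'|$.

*Proof:* Using (3.1) in both orders gives $\|(T_{\varphi z}-T_{\varphi' z})(\varphi-\varphi')\|\le L\|\varphi-\varphi'\|^2$. Take $\varphi$ and $\varphi'$ to be $y$ and $y'$ times the indicator of a cube that shrinks to $x$. By continuity of $f$,

$$\|f(y,x,\cdot,z)-f(y',x,\cdot,z)\|\le L|y-y'|.$$

This gives (a), even in Hilbert–Schmidt norm.

For (b), write $\|\varphi-g_z\|^2=\|\varphi\|^2-\|g_z\|^2-2\langle\omega_z,T_z(\varphi-g_z)\rangle$. By (3.1), $\|T_z(\varphi-g_z)\|\le\|\mathcal M_z\varphi\|+\frac12L\|\varphi-g_z\|^2$. Now use $\|\omega_z\|\le\kappa/L$.

For (c), apply (b) at $z$ with $\varphi=g_{z'}$ and at $z'$ with $\varphi=g_z$, and add. The squared norms on the right cancel. Since $G$ is Lipschitz in $z$, $\|\mathcal M_zg_{z'}\|=\|\mathcal M_zg_{z'}-\mathcal M_{z'}g_{z'}\|\le C|z-z'|$, and likewise for the other term. Q.E.D.

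**Lemma 6.2:** *With probability tending to one uniformly over the model, the starting value satisfies $\max_{z\in\mathcal Z}\|\varphi_z-g_z\|^2\le Ca_n^{1/2}$.*

*Proof:* Rectangles form a Vapnik–Chervonenkis class. Hence, with probability tending to one uniformly, all their empirical probabilities are within $n^{-1/4}$ of the true ones. Since $G$ is Lipschitz in $(x,w,z)$, the error of the histogram is then everywhere at most

$$C(a_n+n^{-1/4}a_n^{-2\ell-m})\le Ca_n.$$

So $\|\hat{\mathcal M}_z\varphi-\mathcal M_z\varphi\|\le Ca_n$ for all $\varphi$ and $z$. Compare (2.2) with its values along a sequence converging to $g_z$. This gives

$$\|\varphi_z\|^2+a_n^{-1/2}\|\mathcal M_z\varphi_z\|\le\|g_z\|^2+Ca_n^{1/2}.$$

Since $a_n^{-1/2}\ge2\kappa/L$, Lemma 6.1(b) completes the proof. Q.E.D.

The next lemma bounds the part of $g_z$ that is lost by truncating an estimated spectrum. It needs no gaps between eigenvalues. Fix $\epsilon$ with $0<\epsilon<\min(1,\nu-1)$. We omit the subscript $z$ when one value is under discussion. Define the nonrandom function $\omega^k=\sum_{\sigma_j>2t_k}b_j\sigma_j^{-1}\psi_j$.

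**Lemma 6.3:** *Let $\mathcal E=\hat T-T$. At step $k$,*

$$\|(I-\hat P)g\|\le Ct_k^\nu+\|\mathcal E^*\omega^k\|+Ct_k^\epsilon\|\mathcal E\|.$$

*Proof:* For even $i\ge0$, let $u_i=\sum_{\sigma_j>2t_k}b_j\sigma_j^{-i}\phi_j$. For odd $i$, use $\psi_j$ in place of $\phi_j$, so that $u_1=\omega^k$. If $\sigma_j\le2t_k$, then $j\ge(4C_0t_k^2)^{-1/\alpha}$. Summing $b_j^2\le C_0^2j^{-2\beta}$ over these $j$ gives $\|g-u_0\|\le Ct_k^\nu$.

Let $Q=I-\hat P$. Let $Q'$ project onto the orthogonal complement of the retained $\hat\psi_j$. Then $Q'\hat T=Q'\hat TQ=\hat TQ$, and this operator has norm at most $t_k$. Put $x_i=\|Qu_i\|$ for even $i$ and $x_i=\|Q'u_i\|$ for odd $i$.

We have $u_i=T^*u_{i+1}$ for even $i$ and $u_i=Tu_{i+1}$ for odd $i$. Substituting $T=\hat T-\mathcal E$ gives

$$x_0\le\|\mathcal E^*u_1\|+t_kx_1,\qquad x_i\le\|\mathcal E\|\,\|u_{i+1}\|+t_kx_{i+1}.$$

Now $t_k^ix_i\le2^{-i}\|g\|\to0$ and $t_k\|u_{i+1}\|\le\|u_i\|/2$. Iteration therefore yields $x_0\le\|\mathcal E^*u_1\|+2t_k\|u_2\|\,\|\mathcal E\|$. Finally,

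$$t_k^2\|u_2\|^2\le t_k^{2\epsilon}\sum_jb_j^2\sigma_j^{-2-2\epsilon}\le Ct_k^{2\epsilon}\sum_jj^{\alpha(1+\epsilon)-2\beta}.$$

The last series converges because $1+\epsilon<\nu$. Q.E.D.

**Lemma 6.4:** *At step $k$, with high probability,*

$$\|\hat T-T_\varphi\|\le C\rho\log^2n,\qquad\|(\hat T-T_\varphi)^*\omega^k\|\le C(k+1)\rho.$$

*Proof:* The bias of $\hat f$ is everywhere at most $C\eta^r\le C\rho$, so $\|E\hat T-T_\varphi\|\le C\rho$. The operator $\hat T$ is an average of copies of the rank-one operator $\xi$ given by $\xi u=K_\eta(z,Z)\langle e',u\rangle e$, where

$$e(w)=K_\eta(w,W),\qquad e'(x)=K_\eta(x,X)K_\eta(\varphi(x),Y).$$

We have $\|e\|^2\le C\eta^{-\ell}$ and $\|e'\|^2\le C\eta^{-\ell-2}$. For a unit vector $u$, the following Lebesgue integrals satisfy

$$\int K_\eta(z,Z)^2dZ\le C\eta^{-m},\qquad\int\langle e,u\rangle^2dW\le1,$$

$$\iint\|e'\|^2dXdY\le C\eta^{-\ell-1},\qquad\iint\langle e',u\rangle^2dXdY\le C\eta^{-1}.$$

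The last bound follows from the Cauchy–Schwarz inequality in the form

$$\langle e',u\rangle^2\le C\int|K_\eta(x,X)|K_\eta(\varphi(x),Y)^2u(x)^2dx.$$

None of these bounds requires $\varphi$ to be smooth.

Let $d=\ell+m+1$. Since $f\le M$, (II) applies to $\xi$ with $B=v=C\eta^{-d}$. By (6.1), it gives the first assertion. Also, (I) applies to $\xi^*\omega^k$ with $B=V=C\eta^{-d}$ and $v=C\eta^{\ell-d}$. The resulting bound is

$$C[(k+1)\rho+\rho\eta^{\ell/2}\log^2n+\rho^2\log^4n]\le C(k+1)\rho.\qquad\text{Q.E.D.}$$

For a family $u=(u_z)_{z\in\mathcal Z}$, let $|u|_\infty=\max_z\|u_z\|$. In Version A, let $|u|_*=|u|_\infty$. In Version B, let $|u|_*^2$ be the largest average of $\|u_z\|^2$ over the grid points of a dyadic cube of side $h$. In both versions,

(6.2) $\quad|\mathcal Su|_*\le|u|_*\le|u|_\infty,\qquad|\mathcal Su|_\infty\le C|u|_*,\qquad|\mathcal Sg-g|_\infty\le C\rho.$

These are immediate in Version A. In Version B, $\mathcal S$ is an orthogonal projection on each cube. We have $nh\to\infty$ because $\bar s>1/2$ and $\gamma<1$. Hence the Gram matrices of the rescaled monomials converge to a nonsingular limit, and the entries of $\mathcal S$ are bounded by $C/(|\mathcal Z|h^m)$. This gives the second relation. The third follows from it by Taylor's theorem and $h^s\le C\rho$.

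**Lemma 6.5:** *There is a constant $C_1$ with the following property. If the input to step $k$ satisfies $|\varphi-g|_\infty\le t_k^{(1+\nu)/2}$, then with high probability*

$$|\mathcal S\Phi-g|_*\le\kappa_1|\varphi-g|_*+C_1t_k^\nu,\qquad|\mathcal S\Phi-g|_\infty\le C_1(|\varphi-g|_*+t_k^\nu).$$

*Proof:* Condition on a first block for which the bounds of Lemma 6.4 hold at every $z\in\mathcal Z$. Fix $z$ and put $\delta=\|\varphi_z-g_z\|$. By Lemma 6.1(a),

$$\|\mathcal E\|\le L\delta+C\rho\log^2n\le t_k/2,\qquad\|\mathcal E^*\omega^k\|\le\kappa\delta+C(k+1)\rho.$$

By Weyl's inequality, at most $\#\{j:\sigma_j>t_k/2\}\le Ct^{-2/\alpha_0}$ singular values are retained. Therefore, for unit vectors $u$,

(6.3) $\quad\displaystyle\int\|\Gamma(w)\|^2dw\le Ct^{-2-2/\alpha_0},\qquad\int\langle\Gamma(w),u\rangle^2dw\le t^{-2}.$

In particular, the set $\Omega=\{w:\|\Gamma(w)\|>t^{-3}\}$ has measure at most $Ct^{4-2/\alpha_0}$.

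We first bound the error of $\bar\Phi$, the expectation of $\Phi$ over the second block. Let $\hat T^\dagger u=\int\Gamma(w)u(w)dw$. Then $\|\hat T^\dagger\|\le1/t_k$ and $\hat T^\dagger\hat T=\hat P$. Put $\mu=\mathcal M_z\varphi_z$ and $\bar\mu=\int\Lambda(z,v)\mathcal M_v\varphi_z\,dv$. From (2.3),

(6.4) $\quad\bar\Phi-g=-(I-\hat P)g+\hat T^\dagger\big[\hat T(\varphi-g)-\mu+1_\Omega\mu+1_{\Omega^c}(\mu-\bar\mu)\big].$

The terms in brackets satisfy three bounds.

- By (3.1) and Lemma 6.4, $\|\hat T(\varphi-g)-\mu\|\le C\delta\rho\log^2n+L\delta^2/2$.
- Since $|\mu(w)|\le M\delta$ for all $w$, $\|1_\Omega\mu\|\le C\delta t^{2-1/\alpha_0}$.
- The norm $\|\mu-\bar\mu\|$ is at most $Ch^r$ in Version A and $C/n$ in Version B. In each case it is at most $Ct^{\nu+1}$.

Combining these with Lemma 6.3 gives

$$\|\bar\Phi-g\|\le\delta\big[\kappa+C(t_k^\epsilon+t^{\nu-1}\log^2n+t_k^{(\nu-1)/2}+t^{1-1/\alpha_0})\big]+C\big[t_k^\nu+(k+1)\rho+t_k^\epsilon\rho\log^2n\big].$$

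The first bracket tends to $\kappa$ uniformly in $k$, because $t_k\le1/\log n$ and $\alpha_0>1$. In the second, $(k+1)\rho\le C\zeta^{k\nu}\rho=Ct_k^\nu$ and $t_k^\epsilon\rho\le t^\epsilon t_k^\nu$. Hence, for every $z\in\mathcal Z$,

(6.5) $\quad\|\bar\Phi_z-g_z\|\le\kappa_1\|\varphi_z-g_z\|+Ct_k^\nu.$

We next bound the random part. Up to sign, $(\mathcal S\Phi-\mathcal S\bar\Phi)_z$ is a centered average of vectors of the form

$$\varpi(Z_i)\,[1\{Y_i\le\varphi_{z'}(X_i)\}-q]\,\Gamma_{z'}^\circ(W_i).$$

Here $z'=z$ in Version A and $z'=[Z_i]$ in Version B. In both versions the weight $\varpi$ is bounded by $Ch^{-m}$ and vanishes outside one cube of side $h$. The density of $(W,Z)$ is at most $M$. So by (6.3), inequality (I) applies with

$$V=Ch^{-m}t^{-2-2/\alpha_0},\qquad v=Ch^{-m}t^{-2},\qquad B=Ch^{-m}t^{-3}.$$

By (6.1), with high probability,

(6.6) $\quad|\mathcal S\Phi-\mathcal S\bar\Phi|_\infty\le C\rho\,[k+1+t^{1/\alpha_0}\log^2n+t^{\nu-1}\log^4n]\le Ct_k^\nu.$

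The logarithms multiply only terms of smaller polynomial order, which is why uniformity in $z$ has no cost.

Finally, $\mathcal S\Phi-g=\mathcal S(\bar\Phi-g)+(\mathcal Sg-g)+(\mathcal S\Phi-\mathcal S\bar\Phi)$. The lemma follows from (6.2), (6.5) and (6.6). Q.E.D.

*Proof of Theorem 1:* Let $C_2=C_1/(1-\kappa_1\zeta^\nu)$. We show by downward induction that the input to step $k$ satisfies

$$|\varphi-g|_*\le C_2t_{k+1}^\nu,\qquad|\varphi-g|_\infty\le t_k^{(1+\nu)/2}.$$

For $k=\bar k$ this follows from Lemma 6.2, because $t_{\bar k}\asymp1/\log n$. Suppose it holds at step $k$. By Lemma 6.5, the error of the output is at most $(\kappa_1\zeta^\nu C_2+C_1)t_k^\nu=C_2t_k^\nu$ in $|\cdot|_*$. In $|\cdot|_\infty$ it is at most $C_1(C_2\zeta^\nu+1)t_k^\nu$, which is less than $t_{k-1}^{(1+\nu)/2}$. This completes the induction.

There are $O(\log n)$ steps, so the total probability of failure tends to zero uniformly. After step $0$, $|\varphi-g|_\infty\le C\rho$. By Lemma 6.1(c), $\|g_z-g_{[z]}\|^2\le C/n\le C\rho^2$ for every $z$. Q.E.D.

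### 6.3 Proof of Theorem 2

We construct one family of distributions for each exponent in (3.2). Both are built from the same operator and the same form of density.

*The base operator.* Take a periodized tensor-product wavelet basis of $L_2[0,1]^\ell$, generated by compactly supported functions with at least $r+1$ continuous derivatives (Daubechies 1992). It consists of the constant $1$ and, at each level $i\ge0$, of $2^\ell-1$ blocks of $D=2^{i\ell}$ functions $e_1,\dots,e_D$. For derivatives $\partial^j$ of order $j\le r+1$,

(6.7) $\quad\sum_{a=1}^D|\partial^je_a|\le CD^{1/2+j/\ell}.$

Let $V$ be the span of a block and $D_V$ its dimension. Let $H_V$ vanish on $V^\perp$ and act on $V$ as a normalized Sylvester–Hadamard matrix. This is an orthogonal matrix with entries $\pm D_V^{-1/2}$. By (6.7) and interpolation, the kernel of $H_V$ has $C^r$ norm at most $CD_V^{1/2+r/\ell}$. Define

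(6.8) $\quad Au=\langle1,u\rangle1+c_0\sum_VD_V^{-\alpha/2}H_Vu.$

Because $\alpha>1+2r/\ell$, the series of kernels converges in $C^r$. Fix $c_0\in(0,1/2)$ so small that the kernel $A(x,w)$ is within $1/4$ of $1$ in $C^r$ norm, even if $\alpha$ is replaced by $\alpha_0$ in any one term. The operator $A$ is injective and its kernel integrates to one. Its first singular value is $1$, its second is $c_0$, and its $j$th is of exact order $j^{-\alpha/2}$.

*The densities.* Choose a smooth distribution function $F_0$ with compactly supported density such that $F_0(0)=q$, $|F_0''|\le L/4$, and $F_0'$ equals a constant $p>0$ on $[-2,2]$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

**Lemma 6.6:** *Let $A'$ be an injective operator whose kernel integrates to one and is within $1/2$ of $1$ in $C^r$ norm. Let $a\in[0,1]$ and $\eta\in(0,1]$. Let $\Delta_z$ be functions with $|\Delta_z|\le\eta/4$, and let $R_z$ be operators whose kernels are bounded by $1/4$ in absolute value. Let $\pi_z$ be the kernel of $A'R_z$, and put $\theta_z=pA'(I+R_z)\Delta_z$. Define*

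$$\Xi(y,x,w,z)=py\chi(y/\eta)\pi_z(x,w)-\chi(y)\theta_z(w),$$

(6.9) $\quad F(a+y,x,w,z)=F_0(y)A'(x,w)+\Xi(y,x,w,z).$

*Suppose that $\Xi$ and $\partial_y\Xi$ have $C^r$ norms at most $\min(p/4,L/2)$. Then $f=\partial_yF$ is a density. For large $M$, it satisfies Assumptions 1 and 2 and inequality (3.1), with*

$$g_z=a+\Delta_z,\qquad T_z=pA'(I+R_z).$$

*Its Kullback–Leibler divergence from the density $F_0'(y-a)A'(x,w)$ is at most $(2/p)\int(\partial_y\Xi)^2$.*

*Proof:* The function $\Xi$ vanishes for $|y|\ge2$, and $F_0'A'\ge p/2$ for $|y|\le2$. So $f$ is nonnegative and integrates to one. The last assertion follows by bounding the divergence by the $\chi^2$ divergence. Assumption 2 is immediate. Also $|\partial_yf|\le3L/8+L/2\le L$, which gives (3.1).

For $\varphi\in L_2$, put

$$u=F_0(\varphi-a)-q,\qquad v=p(\varphi-a)\chi((\varphi-a)/\eta),\qquad c_\varphi=\int\chi(\varphi-a)\,dx\in[0,1].$$

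Then

$$\mathcal M_z\varphi=A'\,[\,u+R_zv-c_\varphi\,p(I+R_z)\Delta_z\,].$$

If $|\varphi-a|\le\eta$, then $u=v=p(\varphi-a)$ and $c_\varphi=1$. In that case $\mathcal M_z\varphi=pA'(I+R_z)(\varphi-a-\Delta_z)$, which vanishes only at $\varphi=a+\Delta_z$.

Now let $\varphi$ be any solution. Since $A'$ is injective and $|v|\le2p\eta$, we have $|u|\le p\eta/2+5p\eta/16\le p\eta$ almost everywhere. Monotonicity of $F_0$ forces $|\varphi-a|\le\eta$. So the solution is unique. The formula for $T_z$ follows by differentiating (6.9) at $y=\Delta_z(x)$. Q.E.D.

*The testing bound.* Given a block $V$ of dimension $D$ and $\varsigma\in\{-1,1\}^D$, let $e_\varsigma=D^{-1/2}\sum_i\varsigma_ie_i$. It has norm one, and $|\partial^je_\varsigma|\le CD^{j/\ell}$. By the Varshamov–Gilbert bound, there are at least $2^{D/8}$ sign vectors with $\|e_\varsigma-e_{\varsigma'}\|^2\ge1/2$ for distinct pairs.

Suppose these vectors index distributions in the model such that:

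- $\|g_{z_0}^\varsigma-g_{z_0}^{\varsigma'}\|=\delta_n\|e_\varsigma-e_{\varsigma'}\|$; and
- the divergences of the $n$-fold products from one reference law are at most $C\varepsilon^2D$, with $C$ independent of $\varepsilon$.

If $\varepsilon$ is a small constant and $D$ is large, Fano's inequality shows that every estimator has loss at least $\delta_n^2/8$ with probability at least $1/2$ under one of these distributions. See Tsybakov (2009, Chapter 2) for both results.

Below, $B:\mathbb R^m\to[0,1]$ is smooth and compactly supported, with $B(0)=1$.

*First family: the exponent $\gamma_1$.* Let $t=n^{-\gamma_1/(2\nu)}$ and $h=t^{\nu/\bar s}$. Choose a block $V$ with $D\asymp t^{-2/\alpha_0}$. Let $A'$ be (6.8) with the coefficient of $H_V$ replaced by $\sigma=c_0D^{-\alpha_0/2}\asymp t$. In Lemma 6.6 take $a=0$, $\eta=1$, $R_z=0$ and

$$\Delta_z=\varepsilon t^\nu B((z-z_0)/h)\,H_V^*e_\varsigma.$$

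By (6.7), $|\Delta_z|\le C\varepsilon t^\nu D^{1/2}\le C\varepsilon$. Moreover,

$$\theta_z=\varepsilon p\sigma t^\nu B((z-z_0)/h)e_\varsigma.$$

The $C^r$ norm of this function of $(w,z)$ is at most $C\varepsilon t^{\nu+1}(h^{-r}+D^{r/\ell})$. This is at most $C\varepsilon$, because $\bar s\ge r\nu/(\nu+1)$ and $\alpha_0>2r/\ell$. So the lemma applies for small $\varepsilon$. By (3.2), the divergence for $n$ observations is at most

(6.10) $\quad C\varepsilon^2nh^mt^{2\nu+2}=C\varepsilon^2t^{-2/\alpha_0}\le C\varepsilon^2D.$

The singular values of $A'$ on $V$ are all equal. We now break the ties so that the coefficient bound in Assumption 3 holds for every choice of eigenvectors. Let $J=\lceil D^{\alpha_0/\alpha}\rceil$, so that $J\le D$ and $J\asymp t^{-2/\alpha}$. For each $\varsigma$, choose orthonormal $u_1,\dots,u_J\in V$ with $H_V^*e_\varsigma=J^{-1/2}\sum_iu_i$. Replace $A'$ in Lemma 6.6 by the operator

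$$A_\varsigma u=A'\Big(u+\iota\sum_{i=1}^Ji\,\langle u_i,u\rangle u_i\Big),\qquad\iota>0.$$

For fixed $n$ there are finitely many $\varsigma$, and the kernel of $A_\varsigma$ tends to that of $A'$ in $C^r$ as $\iota\to0$. It still integrates to one. So for small enough $\iota=\iota_n$, the lemma still applies. The $\chi^2$ divergence is continuous in $\iota$, so (6.10) also still holds, with the common reference density $F_0'(y)A'(x,w)$.

For small $\iota$, the $u_i$ are right singular vectors of $A_\varsigma$ with simple singular values $\sigma(1+\iota i)$. A block $V'\ne V$ has singular values above $\sigma$ only if $D_{V'}<J$. Such blocks and the constant function account for at most $2^\ell J$ singular values. So each $u_i$ has index $j\le(2^\ell+1)J$ in the decreasing order. The coefficient of $g_z$ on $u_i$ is at most

$$\varepsilon t^\nu J^{-1/2}\le CJ^{-\beta}\le Cj^{-\beta}.$$

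All other coefficients are zero.

On every block $V'$, the singular values of $A_\varsigma$ lie between $c_0D_{V'}^{-\alpha/2}$ and $2c_0D_{V'}^{-\alpha_0/2}$. Hence Assumptions 3 and 5(a) hold for large $C_0$. Assumption 4 holds because $\|\omega_z\|\le Ct^{\nu-1}\to0$. Assumption 5(b) holds because $t^\nu h^{-s}\le1$.

The testing bound therefore applies with $\delta_n^2=\varepsilon^2t^{2\nu}=\varepsilon^2n^{-\gamma_1}$.

*Second family: the exponent $\gamma_2$.* Let $\eta\asymp n^{-1/(2r+\ell+m+1)}$ be dyadic, and choose a block with $D=\eta^{-\ell}$. In Lemma 6.6 take $A'=A$, $a=\min(1,\kappa p/L)$, and

$$\Delta_z=\varepsilon\eta^rB((z-z_0)/\eta)\,e_\varsigma,\qquad R_zu=a^{-1}\big(\langle\Delta_z,u\rangle1-\langle1,u\rangle\Delta_z\big).$$

Since $r\ge1$, the required bounds on $\Delta_z$ and $R_z$ hold for small $\varepsilon$. Since $A1=1$ and $\langle1,\Delta_z\rangle=0$,

$$\pi_z(x,w)=a^{-1}[\Delta_z(x)-(A\Delta_z)(w)],\qquad\theta_z=p\,[A\Delta_z+\|\Delta_z\|^2/a].$$

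The function $A\Delta_z$ lies in the chosen block and has norm at most $\varepsilon\eta^rD^{-\alpha/2}$. By (6.7), all derivatives of $\Xi$ and $\partial_y\Xi$ of order $j\le r+1$ are therefore bounded by $C\varepsilon\eta^{r-j}$. So their $C^r$ norms are at most $C\varepsilon$, and the lemma applies.

The first term of $\Xi$ is supported in $|y|\le2\eta$. Both terms are supported in $|z-z_0|\le C\eta$. Thus the divergence for $n$ observations is at most

$$C\varepsilon^2n\eta^m(\eta^{2r+1}+\eta^{2r+\ell\alpha}+\eta^{4r})\le C\varepsilon^2n\eta^{2r+m+1}\le C\varepsilon^2D.$$

It remains to check Assumptions 3-5. We have $R_z^*=-R_z$ and $A^*1=1$. Direct calculation with $g_z=a+\Delta_z$ gives

$$T_zg_z=(p\|g_z\|^2/a)\,1,\qquad T_z^*1=(p/a)\,g_z.$$

So $g_z$ is a right singular function of $T_z$, with singular value $p\|g_z\|/a\ge p$. Because $\|R_z\|\le1/4$, each singular value of $T_z$ is between $3/4$ and $5/4$ times the corresponding one of $pA$. This gives the eigenvalue bounds. It also shows that the second singular value is less than $p$. Hence $|b_{z1}|=\|g_z\|\le2$ and all other coefficients vanish, so Assumption 3 holds whatever $\beta$ is.

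Finally, $L\|\omega_z\|=La/p\le\kappa$, and Assumption 5(b) holds because $s\le r$. The testing bound applies with $\delta_n^2=\varepsilon^2\eta^{2r}\asymp n^{-\gamma_2}$.

The theorem follows by using the family with the smaller exponent. Q.E.D.

### 6.4 Proofs of the Corollaries

For $\mathcal H$, (1.3) and (3.2) give

(6.11) $\quad\displaystyle\frac1{\gamma_{HL}}-\frac1{\gamma_1}=\frac1\nu\Big[\frac{2r+m}{2r\alpha}-\frac{\ell}{2r+\ell}\Big],$

(6.12) $\quad\displaystyle\frac1{\gamma_{HL}}-\frac1{\gamma_2}=\frac{(\alpha+1)(2r+m)-(2\beta-1)(\ell+1)}{2r(2\beta-1)}.$

Corollary 2 follows from these identities and Theorems 1 and 2.

For Corollary 1, Proposition 1 gives $2r\le\ell(\alpha-1)$. Together with (4.1), this gives $m\ge2\ell\beta$. Inequality (4.1) can be written as $2r+m\ge\ell\alpha(\nu+1)$, so (6.11) is positive. Since $\ell\alpha\ge\ell+2$, it also gives $2r+m>\nu(\ell+1)$. Hence

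$$\frac1{\gamma_1}-\frac1{\gamma_2}>\frac{2r+m-\nu(\ell+1)}{2r\nu}>0,$$

and $\gamma=\gamma_1>\gamma_{HL}$. Q.E.D.
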